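# Polynomial-Time Clustering of Noisy Subspaces of Arbitrary Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace clustering seeks the subspaces that underlie an unlabeled sample from their union. Even for Gaussian data, efficient methods require subspaces that are far apart or have special dimensions, and the bounds known for general arrangements are at least exponential in the number of components. We give algorithms that are polynomial in the ambient dimension and in the inverse of the smallest mixing weight. The subspaces may have unknown and unequal dimensions, and they may be nested. Under isotropic noise as strong as the signal, we cluster the data once the projectors are separated by the square root of a logarithm in any fixed Schatten norm of order $p>2$. Such a separation for $p=2$ is necessary. Without noise, we recover every arrangement exactly, at a cost that does not depend on its angles.

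## 1 Introduction

Images of several objects, trajectories of several rigid bodies, and responses generated by several linear laws all lie near unions of subspaces. Separating such data into its components is called subspace clustering (Vidal et al., 2005; Elhamifar and Vidal, 2013). Most guarantees for this task concern subspaces that overlap little. They do not apply when the subspaces share almost all of their directions, or when one contains another.

We study the basic Gaussian model of this task. Let $L_1,\dots,L_k$ be distinct nonzero linear subspaces of $\mathbb R^D$, with orthogonal projectors $P_1,\dots,P_k$. We observe independent samples from

$$\sum_{j=1}^k w_j\,N(0,P_j+\sigma^2I),\qquad w_j\ge w,\quad 0\le\sigma\le1. \tag{1}$$

This is a mixture of probabilistic principal component analyzers (Tipping and Bishop, 1999) with isotropic factors. Only $w$ and $\sigma$ are known. Since $k\le 1/w$, we call an algorithm efficient if its cost is polynomial in $D/w$. The question is whether the geometry of the arrangement obstructs efficient clustering, beyond the obstruction that is statistical.

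### 1.1 Contributions

1. **Noisy data.** For every $p>2$ and every arrangement, we efficiently approximate all the projectors to within $O(\sqrt{\log(D/w)})$ in the Schatten $p$-norm. We cluster the data when the separation is of this order (Theorem 1). For constant noise, the corresponding condition with $p=2$ is necessary.
2. **Noiseless data.** When $\sigma=0$, we efficiently recover all the subspaces exactly, with no assumption on their dimensions, angles or intersections (Theorem 2).

Both results rest on a reweighted PCA iteration that works at a shrinking scale. Its weights come from polynomials of up to logarithmic degree, and the main difficulty is to confine these polynomials to a space of polynomial dimension.

### 1.2 Paper Organization

Section 2 collects background and discusses earlier work. Section 3 describes the algorithms. Section 4 states the theorems and derives them from five lemmas, which are proved in Section 5.

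### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and the operator norm of a matrix. The Schatten and Frobenius norms are $\|\cdot\|_p$ and $\|\cdot\|_F$. We set $Q_j=I-P_j$.

Tensors are real, and $\operatorname{Sym}$ is the orthogonal projector onto symmetric tensors. A tensor $T$ of order $m$ defines the polynomial $T(z)=\langle T,z^{\otimes m}\rangle$ on $\mathbb C^D$, with no conjugation.

For a failure probability $\delta\le1/2$, put

$$\ell=\lceil \ell_0+\log(D/(w\delta))\rceil .$$

Polynomial cost thus means cost $e^{O(\ell)}$. The constants $C,c>0$ and those in $O(\cdot)$ may depend on $p$ and on the constants in the hypotheses of the statement being proved. The large constant $\ell_0$ is chosen last.

## 2 Problem Setup and Related Work

### 2.1 Problem Formulation and Background

We count operations on real numbers, and we allow elementary functions, symmetric eigendecompositions and random draws. Every subroutine uses fresh samples. After dividing the data by $\sqrt{1+\sigma^2}$, component $j$ has covariance

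$$\Sigma_j=P_j+\nu Q_j,\qquad \nu=\sigma^2/(1+\sigma^2)\le 1/2.$$

The matrix $X(x)=(xx^\top-\nu I)/(1-\nu)$ has mean $P_j$ under this component.

We use three standard Gaussian facts (Janson, 1997; Vershynin, 2018).

**(G1) Hypercontractivity.** If $f$ is a complex-valued polynomial of degree at most $m$ in a Gaussian vector and $q\ge2$, then $(\mathbb E|f|^q)^{1/q}\le(q-1)^{m/2}(\mathbb E|f|^2)^{1/2}$.

**(G2) Quadratic forms.** Let $y\sim N(0,\Sigma)$ with $\Sigma\preceq I$, and let $q\ge1$. The deviation of $y^\top Ay$ from its mean is at most $C(\sqrt q\|A\|_F+q\|A\|)$, both in $L^q$ and with probability at least $1-e^{-q}$. In particular, if $\|B\|\le1$ and $h=\mathbb E\|By\|^2$, then $h/2-Cq\le\|By\|^2\le2h+Cq$ with this probability. We apply these bounds to the real and imaginary parts of complex forms.

**(G3) Tensor moments.** Let $y,y'\sim N(0,\Sigma)$ be independent. We call $\zeta=y+iy'$ *circular with parameter* $\Sigma$. Its law is invariant under multiplication by a phase, so $\mathbb E\,T(v+\zeta)=T(v)$. For $T$ of order $m$,

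$$\mathbb E|T(\zeta)|^2=2^mm!\,\|(\Sigma^{1/2})^{\otimes m}\operatorname{Sym}T\|^2,\qquad 
\mathbb E\,T(y)^2\ge m!\,\|(\Sigma^{1/2})^{\otimes m}\operatorname{Sym}T\|^2 .$$

The right-hand sides are monotone in $\Sigma$.

We also need two matrix facts. Let $2\le p\le3$, and let $\varphi(t)=|t|^{p-1}\operatorname{sign}t$ act on symmetric matrices through their eigenvalues. The inequality of McCarthy (1967) states that

$$\left\|\tfrac{A+B}2\right\|_p^p+\left\|\tfrac{A-B}2\right\|_p^p\le\tfrac12\left(\|A\|_p^p+\|B\|_p^p\right).$$

Since $\|A\|_p^p$ is convex with gradient $p\varphi(A)$, it follows that

$$\langle\varphi(A)-\varphi(B),A-B\rangle\ge\tfrac16\|A-B\|_p^p. \tag{2}$$

Finally, for any orthogonal projector $P_0$ and $E_j=P_j-P_0$, expansion gives

$$E_j^2=P_0Q_jP_0+Q_0P_jQ_0,\qquad P_0E_jP_0+Q_0E_jQ_0=(Q_0-P_0)E_j^2. \tag{3}$$

### 2.2 Review of Related Work

#### 2.2.1 Subspace Clustering

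The algebraic method of Vidal et al. (2005) handles general noiseless arrangements, but it works with all polynomials of degree $k$. Guarantees for sparse, greedy and thresholding methods assume that the normalized affinity $(\operatorname{tr}(P_jP_{j'})/\min(\dim L_j,\dim L_{j'}))^{1/2}$ is small (Soltanolkotabi and Candès, 2012; Soltanolkotabi et al., 2014; Park et al., 2014; Heckel and Bölcskei, 2015). This affinity equals one for nested subspaces.

#### 2.2.2 Gaussian Mixtures

The closest general result is due to Anderson et al. (2024). They cluster separated centered Gaussians, including those on subspaces of arbitrary dimensions, at cost $D^{O(1)}f(1/w)$ with $f$ triply exponential. They allow general covariances and outliers, which we do not. For model (1) with $\sigma=0$, Theorem 2 replaces $f$ by a polynomial.

Efficient methods based on Frobenius separation need a separation polynomial in $1/w$ (Bakshi et al., 2022; Diakonikolas et al., 2023). For hyperplanes, Chen et al. (2020) obtained a cost subexponential in $k$, and Diakonikolas and Kane (2020) a quasi-polynomial one. A recent preprint (arXiv:2612.50967) treats the related mixture of linear regressions in polynomial time.

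#### 2.2.3 Techniques

Compressing moment tensors one order at a time is due to Liu and Li (2022), and Diakonikolas and Kane (2025) made it a general method. They treat positive combinations of $k$ rank-one tensors. Our parameters are indefinite matrices of high rank, so positivity and low rank must first be created.

Several other ingredients have precedents:

- Filtering pairs of samples follows Diakonikolas et al. (2022).
- Shrinking a common radius around a list of candidates appears in Diakonikolas and Kane (2020).
- Our selector adapts the minimum distance estimator of Yatracos (1985).
- Descent toward one component, with progress measured in the Fourier domain, is the idea of Chen et al. (2020).
- Our tensor rounding is related to the random reweightings of Barak et al. (2017).

## 3 The Algorithms

### 3.1 Contracting a Cover

We run the same iteration in two regimes.

- In the **noisy regime**, $2<p\le3$ and $0\le\nu\le1/2$. A *center* is any orthogonal projector, and every component is a *target*.
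- In the **exact regime**, $p=2$ and $\nu=0$. With $d=\min_j\dim L_j$, a center is a projector of rank $d$, and the targets are the components of dimension $d$.

Distances are measured in $\|\cdot\|_p$. An *$r$-cover* is a list of at most $e^\ell$ centers such that every target is within $r$ of one of them. Given a center $P_0$, we write $E_j=P_j-P_0$ and $h_j=\operatorname{tr}(Q_0P_j)$. In the exact regime, (3) and $\dim L_j\ge d$ give

$$h_j\le\|E_j\|_F^2\le2h_j. \tag{4}$$

We store spaces of tensors in tensor-train form (Oseledets, 2011). A *chain* of length $m$ consists of matrices $O_1,\dots,O_m$ with orthonormal columns. They define

$$V_0=1,\quad U_a=V_{a-1}\otimes I_D,\quad V_a=U_aO_a,\quad Z_a=U_aU_a^\top-V_aV_a^\top .$$

Only the $O_a$ are stored, and $U_a^\top z^{\otimes a}$ is computed recursively. Telescoping gives the orthogonal decomposition

$$I=V_mV_m^\top+\sum_{a=1}^m Z_a\otimes I^{\otimes(m-a)}. \tag{5}$$

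**Algorithm 1 (Cover contraction).**

1. Start with one arbitrary center and $r=\sqrt D$.
2. Stop if $r<K\sqrt\ell$, where $K$ is a large constant.
3. For each center, compute chains from data weighted to suppress distant components.
4. Form complex pairs $z=x+ix'$. Lower their weights until all polynomials in the chains have small weighted second moment.
5. For each $x'$, run PCA on the samples $x$ with the weights of the pairs $(x,x')$.
6. Prune the resulting centers, halve $r$, and return to Step 2.

Step 4 separates components because $z$ is circular when $x$ and $x'$ have the same label. For labels $j\ne j'$, the mean of $zz^\top$ is $\Sigma_j-\Sigma_{j'}$.

### 3.2 Exact Recovery

Algorithm 1 cannot resolve components that are closer than $\sqrt\ell$. Without noise, we continue by looking for a vector that is almost orthogonal to some of the subspaces but not to all of them.

**Algorithm 2 (Exact recovery).**

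1. Restrict to the span of the data.
2. For each possible $d$, run Algorithm 1 in the exact regime.
3. From each center, form starting vectors $u$ and repeatedly halve an upper bound on $\min_j\|P_ju\|$.
4. If the values $|u^\top x|$ show a large multiplicative gap for some $u$, split the data there and recurse. Otherwise output the span.

The proofs below specify all parameters.

## 4 Theoretical Analysis

### 4.1 Main Result for Noisy Data

**Theorem 1.** *For every $p>2$ there are a constant $C_p$ and an algorithm with the following property. Let $r_*=C_p\sqrt{\log(D/(w\delta))}$. Under model (1), the algorithm uses $(D/(w\delta))^{C_p}$ samples and operations. With probability at least $1-\delta$:*

1. *It outputs at most $k$ projectors, and each $P_j$ is within $r_*$ of one of them in $\|\cdot\|_p$.*
2. *If $\|P_j-P_{j'}\|_p>2r_*$ for all $j\ne j'$, it outputs exactly $k$ projectors and a classifier whose error probability on a new sample is at most $\delta$, up to a permutation of the labels.*

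**Proof.** Schatten norms decrease with $p$, so we may assume $p\le3$. We state three lemmas, each valid in both regimes. The first matches a sample to a center near its component.

**Lemma 1 (Selector).** *Let $b$ be a constant and $r\ge C\sqrt\ell$. Suppose that every target is within $r$ of a member of a list of at most $e^{b\ell}$ centers. There is a rule of cost $e^{O(\ell)}$ that, given a sample, selects a member or abstains. For a sample from any component $j$, with probability at least $1-e^{-30\ell}$, a selected member is within $5r$ of $P_j$, and the rule does not abstain if $j$ is a target.*

The selector lets us *prune* such a list. Apply it to $e^{2\ell}$ samples, and retain a maximal set of selected centers whose pairwise distances exceed $10r$. With probability at least $1-e^{-20\ell}$, all components are sampled and the selector never fails. Each retained center is then within $5r$ of a component, and no two are within $5r$ of the same one. Hence at most $k$ remain, and they form a $15r$-cover.

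The second lemma finds a small space of tensors that captures how nearby components differ from a center.

**Lemma 2 (Compression).** *Let $P_0$ be a center, $1\le m\le\ell$, $S\ge2\ell$ and $0<\tau<1$. Assume $(S/m)^m/\tau\le e^{b\ell}$ for a constant $b$. In the noisy regime, assume also that $S\ge\ell^4$ and that an $S^{1/p}$-cover is given. At cost $e^{O(\ell)}$ one can compute a chain such that, with probability at least $1-e^{-\ell}$,*

$$\|Z_aE_j^{\otimes a}\operatorname{Sym}\|\le\tau\qquad(1\le a\le m) \tag{6}$$

*for every $j$ with $w_j\ge e^{-\ell}$ and $\|E_j\|_p^p\le S$. No lower bound on the other weights is needed.*

The third lemma uses these chains to carry out one round of Algorithm 1.

**Lemma 3 (Contraction).** *For a sufficiently large constant $K$, any $r$-cover with $K\sqrt\ell\le r\le\sqrt D$ can be turned into an $(r/2)$-cover at cost $e^{O(\ell)}$, with failure probability at most $e^{-10\ell}$.*

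Any single center is a $\sqrt D$-cover. After at most $\ell$ rounds, we therefore have an $r$-cover with $r=K\sqrt\ell$. Prune it once more, and choose $C_p$ so that $r_*\ge15r$. This proves the first claim.

Now suppose that the separation exceeds $30r$. Each component is within $15r$ of a retained center, which is within $5r$ of some component. These two components must coincide. The retained centers are thus in bijection with the components and form a $5r$-cover. The selector for this cover returns a center within $25r$ of the true component, and only the correct center is that close. ∎

#### 4.1.1 Discussion of the Separation

Consider two components of equal weight with $\sigma>0$. Their symmetrized Kullback–Leibler divergence is

$$\tfrac12\operatorname{tr}\big[(\Sigma_2^{-1}-\Sigma_1^{-1})(\Sigma_1-\Sigma_2)\big]=\frac{\|P_1-P_2\|_F^2}{2\sigma^2(1+\sigma^2)}.$$

Every classifier errs with probability at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2). Error $\delta$ therefore requires

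$$\|P_1-P_2\|_2\ge\sigma\sqrt{2\log(1/(4\delta))},$$

even when the subspaces are known. For constant $\sigma$ and $\delta$ polynomially small in $w/D$, Theorem 1 differs from this bound only by a constant and by the passage from $2$ to an arbitrary $p>2$.

For example, suppose that the nonzero principal angles are bounded below by a constant. Then it suffices that the subspaces differ in $C\log^{1+\epsilon}(D/w)$ directions, whatever their dimensions, while $c\log(D/w)$ directions are necessary.

### 4.2 Exact Recovery without Separation

**Theorem 2.** *Let $\sigma=0$ in (1). There is an algorithm that uses $(D/(w\delta))^{C}$ samples and operations, for an absolute constant $C$, and outputs exactly $\{L_1,\dots,L_k\}$ with probability at least $1-\delta$.*

A new sample can then be labeled almost surely correctly by the smallest recovered subspace that contains it.

**Proof.** We need two more lemmas, both in the exact regime. In each, $P_0$ is a center and $K'\ge1$ is a constant.

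**Lemma 4 (Guessing).** *Fix a constant $0<\epsilon<1$. At cost $e^{O(\ell)}$ one can draw a vector $\hat v$ with the following property. For every $j$ with $w_j\ge e^{-\ell}$ and $h_j\le K'\ell$, and every $y$ with $\|y\|\le1$,*

$$\Pr(\|\hat v-E_jy\|\le\epsilon)\ge e^{-O(\ell)}.$$

*No lower bound on the other weights is needed.*

**Lemma 5 (Testing and descent).** *Given $u\in\mathbb R^D$ and $\rho>0$, each of the following can be done at cost $e^{O(\ell)}$ with failure probability at most $e^{-10\ell}$.*

1. *Accept if $\min_j\|P_ju\|\le\rho/2$, and reject if $\min_j\|P_ju\|>\rho$. The guarantee can be made simultaneous for $e^{O(\ell)}$ vectors.*
2. *If some $j$ has $\|P_ju\|\le\rho$ and $h_j\le K'\ell$, find $u'$ with $\|u'-u\|\le2\rho$ and $\min_j\|P_ju'\|\le\rho/2$.*

With probability at least $1-e^{-10\ell}$, the span of $e^{3\ell}$ samples is $\sum_jL_j$. We restrict to it, and so assume that the subspaces span $\mathbb R^D$. We keep the original value of $\ell$.

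**Finding a separating vector.** Suppose that $k\ge2$, so that $d<D$. Put $N=\lceil10\ell^2/w\rceil$. We seek $u$ with

$$\max_j\|P_ju\|>0,\qquad \min_j\|P_ju\|\le2^{-N}e^{\ell}\max_j\|P_ju\|. \tag{7}$$

We try every value of $d$, every center returned by Algorithm 1, and each of the three starts below. Runs that exceed their time bound are stopped. It suffices to analyze the correct $d$ and a center $P_0$ for which some target $\star$ has $h_\star\le K^2\ell$.

From a start $(u_0,\rho_0)$, we apply Lemma 5(2) $N$ times and halve $\rho$ each time. All iterates stay within $4\rho_0$ of $u_0$. To get (7), we must check that the lemma remains applicable and that $\max_j\|P_ju\|\ge e^{-\ell}\rho_0$.

Draw $g\sim N(0,I)$. By (G2), with probability at least $1-e^{-10\ell}$,

$$h_j/2-C\ell\le\|P_jQ_0g\|^2\le2h_j+C\ell\quad\text{for all }j.$$

Put $\bar\rho^2=(2K^2+C)\ell$. Choose the constant $K'$ so that $h_j>K'\ell$ implies $\|P_jQ_0g\|>5\bar\rho$.

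*Case 1: some $h_j$ exceeds $K'\ell$.* Start from $(Q_0g,\bar\rho)$, for which $\|P_\star u_0\|\le\rho_0$. Every component with $h_j>K'\ell$ has $\|P_ju\|>\rho_0$ throughout the run. The minimizing component therefore always has $h_j\le K'\ell$, and the maximum always exceeds $\rho_0$.

In the remaining cases all $h_j\le K'\ell$, so the lemma stays applicable after any valid start. Let $\Delta^2>0$ be the least eigenvalue of $\bar\Sigma=\sum_jw_jP_j$. Then $\max_j\|P_ju\|\ge\Delta\|u\|$.

Since $P_j\preceq\bar\Sigma/w$, Chebyshev's inequality shows that the second moment matrix of $e^{O(\ell)}$ samples lies between $\bar\Sigma/2$ and $2\bar\Sigma$ with probability at least $1-e^{-10\ell}$. Let $\hat\lambda$ be its least eigenvalue and $\hat u$ a corresponding unit eigenvector. Put $\hat\rho=(2\hat\lambda/w)^{1/2}$. Then $\|P_j\hat u\|\le\hat\rho$ for all $j$, and $\Delta\ge\hat\rho\sqrt w/2$.

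*Case 2: $\hat\rho\le1/40$.* Start from $(\hat u,\hat\rho)$. All iterates have norm at least $0.9$, so $\max_j\|P_ju\|\ge\rho_0\sqrt w/4$.

*Case 3: $\hat\rho>1/40$.* Fix a unit vector $v_0$ with $P_0v_0=0$, and note that $Q_\star v_0=v_0-E_\star v_0$. If this vector has norm less than $1/2$, then equality of ranks gives $\|Q_\star P_0\|=\|P_\star Q_0\|>1/2$. In that event, $Q_\star y=-E_\star y$ has norm greater than $1/2$ for some unit vector $y$ in the range of $P_0$.

Repeat Lemma 4 with $\epsilon=1/80$ a total of $e^{O(\ell)}$ times, and list the vectors $v_0-\hat v$ and $-\hat v$. With probability at least $1-e^{-10\ell}$, some listed $u$ has $\|u\|\ge0.4$ and $\|P_\star u\|\le1/80$. Lemma 5(1) then finds $u_0$ with $\|u_0\|\ge0.4$ and $\min_j\|P_ju_0\|\le\rho_0:=1/40$. All iterates have norm at least $0.3$, so $\max_j\|P_ju\|\ge0.15\rho_0\sqrt w$.

Thus (7) holds for one of our vectors in every case.

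**Splitting.** For each vector found, put $\alpha_j=\|P_ju\|$ and draw $e^{2\ell}$ samples. Except with probability $e^{-10\ell}$ in total, every component appears, and every sample from component $j$ satisfies

$$e^{-\ell^2}\alpha_j\le|u^\top x|\le e^{\ell^2}\alpha_j.$$

Sort the values $|u^\top x|$. Look for $\theta>0$ such that the interval $(\theta e^{-2\ell^2},\theta e^{2\ell^2})$ contains none of them and has some on each side. Under (7), two consecutive values of $\alpha_j$ have ratio greater than $e^{6\ell^2}$, possibly infinite, so such a $\theta$ exists.

Conversely, whenever such a $\theta$ is found, each $\alpha_j$ is at most $\theta e^{-\ell^2}$ or at least $\theta e^{\ell^2}$, and both kinds occur. The rule $|u^\top x|\le\theta$ then splits the components into two nonempty groups, with error at most $e^{-\ell^2}$ on each component. In particular, no split is found when $k=1$, and the span is then the desired subspace.

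We recurse on both groups, drawing their samples by rejection. There are at most $2k-1$ nodes, and all weights remain at least $w$. The algorithm draws $e^{O(\ell)}$ samples, so the probability that any is misrouted is at most $e^{O(\ell)-\ell^2}$. We may therefore couple it to a run with perfect routing. A union bound over the nodes and the $N$ descent steps gives total failure probability at most $e^{-\ell}\le\delta$. ∎

## 5 Additional Proofs

### 5.1 Proof of Lemma 1

In the exact regime, select any member $P$ with $\|(I-P)x\|^2\le2r^2$, and abstain if there is none. Put $h=\operatorname{tr}((I-P)P_j)$. By (G2) and a union bound, with the stated probability every member satisfies

$$h/2-r^2\le\|(I-P)x\|^2\le2h+r^2.$$

A target has a member with $h=\|P_j-P\|_F^2/2\le r^2/2$, and this member passes. Any member that passes has $h\le6r^2$, so (4) gives $\|P_j-P\|_F\le5r$.

In the noisy regime, for each pair of members with $\|P-P'\|_p\ge r$, put

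$$A_{P,P'}=\varphi(P-P')/\|P-P'\|_p^{p-1}.$$

This matrix has norm one in the dual of $\|\cdot\|_p$. Its Frobenius norm is therefore at most one, and its operator norm is at most $1/r$. By (G2), with the stated probability $|\langle A,X(x)-P_j\rangle|\le r$ for all these matrices $A$.

Select a member $P$ that minimizes $\max_A|\langle A,X(x)-P\rangle|$, where an empty maximum is zero. A member $P'$ within $r$ of $P_j$ has value at most $2r$. Hence either $\|P-P'\|_p<r$, or $\|P-P'\|_p=\langle A_{P,P'},P-P'\rangle\le4r$. ∎

### 5.2 Proof of Lemma 2

We first bound the moments of a nearly circular vector, independently of its dimension.

**Lemma 6.** *Let $z=y+iy'$, where $y\sim N(0,\Sigma)$ and $y'\sim N(0,\Sigma')$ are independent and $\Sigma,\Sigma'\preceq I$. If $S\ge\max(m,\|\Sigma-\Sigma'\|_F^2)$, then every $T$ of order $m$ satisfies $\mathbb E|T(z)|^4\le(CS)^{2m}\|T\|^4$.*

*Proof.* Add independent circular noise with parameter $vI$, where $v=4S/m$. By (G3) and Jensen's inequality, this cannot decrease the moment. The matrix

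$$B=(\Sigma'+vI)^{-1/2}(\Sigma-\Sigma')(\Sigma'+vI)^{-1/2}$$

has $\|B\|\le1/4$ and $\|B\|_F^2\le m$. The likelihood ratio of the new law to the circular law with parameter $\Sigma'+vI$ has second moment $\det(I-B^2)^{-1/2}\le e^m$. Cauchy–Schwarz, (G1) and (G3) now bound the moment by

$$e^{m/2}\,7^{2m}\big(2^mm!(v+1)^m\big)^2\|T\|^4\le(CS)^{2m}\|T\|^4.\qquad∎$$

**A positive semidefinite signal.** Consider any mixture with covariances $\nu I\preceq\Sigma_j\preceq I$. From independent samples $x,x'$ and standard Gaussian vectors $g,g'$, form

$$z=P_0g+Q_0x'+i\,(P_0x+\sqrt\nu\,Q_0g').$$

Condition on the labels $J=(j,j')$ of $x$ and $x'$. The real and imaginary parts of $z$ are independent, their covariances are at most $I$, and the difference of these covariances is

$$\Gamma_J=P_0(I-\Sigma_j)P_0+Q_0(\Sigma_{j'}-\nu I)Q_0\succeq0.$$

We can therefore write $z=\xi+\zeta$, where $\xi\sim N(0,\Gamma_J)$ is real and $\zeta$ is an independent circular vector.

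Put $\kappa_J=\|\Gamma_J\|_F/\sqrt S$. For $a\le m$ we have $(S/a)^a\le e^m(S/m)^m\le e^{O(\ell)}$. Lemma 6 thus gives, for unit tensors $T$ of order $2a$,

$$\big(\mathbb E[|T(z)|^4\mid J]\big)^{1/4}\le a!\,e^{O(\ell)}(1+\kappa_J^2)^{\ell}. \tag{8}$$

In each regime we construct a computable weight $W$ and a positive measure $\mu$ on $\mathbb R^D$ such that, for all these $T$,

$$\mathbb E|WT(z)|^2\le a!^2e^{O(\ell)},\qquad\Big|\mathbb E\,WT(z)-\int T\,d\mu\Big|\le a!\,e^{-c\ell^2}, \tag{9}$$

and such that, for every $j$ in the statement of the lemma,

$$M_a:=\frac1{a!}\int\xi^{\otimes a}(\xi^{\otimes a})^\top d\mu(\xi)\succeq e^{-7\ell}(E_j^2)^{\otimes a}\operatorname{Sym}. \tag{10}$$

**The weight in the exact regime.** Let $\lambda=\ell/S$, $\omega(x)=\exp(-\lambda\|Q_0x\|^2/2)$ and $W=\omega(x)\omega(x')$. Multiplication by $\omega$ turns $w_jN(0,P_j)$ into $\pi_jN(0,\Sigma_j^\omega)$. Here $\Sigma_j^\omega$ is the pseudoinverse of $P_j+\lambda P_jQ_0P_j$, and $\pi_j=w_j\det(I+\lambda P_jQ_0P_j)^{-1/2}$. Consequently,

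$$w_je^{-\lambda h_j/2}\le\pi_j\le w_je^{-\lambda h_j/4},\qquad \tfrac12P_j\preceq\Sigma_j^\omega\preceq P_j,\qquad\operatorname{tr}(P_j-\Sigma_j^\omega)\le h_j. \tag{11}$$

Define $\Gamma_J$ using the covariances $\Sigma_j^\omega$, and let $\mu=\sum_J\pi_j\pi_{j'}N(0,\Gamma_J)$. By (G3), the difference in (9) is zero.

Since $\operatorname{tr}(P_0Q_j)\le h_j$, we have $S\kappa_J^2\le\operatorname{tr}\Gamma_J\le2(h_j+h_{j'})$. Hence $\pi_j\pi_{j'}\le w_jw_{j'}e^{-\ell\kappa_J^2/8}$. Together with (8) and $W^2\le W$, this proves the first bound in (9).

Finally, (3) and (11) give $\Gamma_{(j,j)}\succeq E_j^2/2$ and $\pi_j\ge e^{-3\ell/2}$ for the relevant $j$. Thus (G3) proves (10).

**The weight in the noisy regime.** Here $\|Q_0x\|^2$ fluctuates too much to be useful. We use a weight that is holomorphic in $z$, which preserves positivity.

For each $P$ in the cover and each $\Pi\in\{P_0,Q_0\}$, put

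$$B=\Pi(P-P_0)^2\Pi,\qquad A=\frac{\ell}{\sqrt S}\cdot\frac{B}{\max(\|B\|_F,\sqrt S)}.$$

There are at most $2e^\ell$ such matrices. They are positive semidefinite, with $\|A\|_F\le1/\ell$ and $\|A\|\le\ell^{-3}$. Define

$$F(z)=\Big(1+\sum_Ae^{z^\top Az}\Big)^{-1}\quad\text{if }|\operatorname{Im}z^\top Az|\le1\text{ for all }A,$$

and $F(z)=0$ otherwise. Set $W=F(z)$. Since $\cos1>1/2$, we have $|F(z)|\le2e^{-\operatorname{Re}z^\top Az}$ for every $A$.

We claim that

$$\max_A\langle A,\Gamma_J\rangle\ge\ell(\kappa_J-150)/5. \tag{12}$$

The left side is nonnegative, so assume $\kappa_J\ge150$. By (3), $\Gamma_J=(1-\nu)(P_0E_j^2P_0+Q_0E_{j'}^2Q_0)$. One of the two terms in parentheses has Frobenius norm at least $\kappa_J\sqrt{S/2}\ge100\sqrt S$. Suppose that it is $G=P_0E_j^2P_0$, the other case being identical.

Take $P$ in the cover with $\|P-P_j\|_4^4\le\|P-P_j\|_p^p\le S$, and take $\Pi=P_0$. Put $Y=E_jP_0$ and $Y'=(P-P_0)P_0$. Then $G=Y^\top Y$, $B=Y'^\top Y'$ and $\|Y-Y'\|_4\le\|Y\|_4/10$. Hölder's inequality gives $\|B-G\|_F\le0.21\|G\|_F$. It follows that $\|B\|_F\ge\sqrt S$ and $\langle B,G\rangle/\|B\|_F\ge0.58\|G\|_F$, which proves (12).

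Given $J$, the mean of $\operatorname{Re}z^\top Az$ is $\langle A,\Gamma_J\rangle$. Integrating the tail bound in (G2) and using (12) yields

$$\big(\mathbb E[|W|^4\mid J]\big)^{1/4}\le Ce^{-\ell(\kappa_J-150)/5}. \tag{13}$$

Now (8), (13) and Cauchy–Schwarz prove the first bound in (9).

Let $\mathcal G$ be the event that $|\zeta^\top A\zeta|+2|\xi^\top A\zeta|\le1$ for all $A$. By (G2), $\Pr(\mathcal G^c\mid J)\le e^{-c\ell^2}$. On $\mathcal G$, the function $t\mapsto F(\xi+t\zeta)T(\xi+t\zeta)$ is holomorphic in the unit disc and continuous on its closure. Both $\mathcal G$ and the law of $\zeta$ are invariant under phases. The mean value property therefore gives

$$\mathbb E[1_{\mathcal G}F(z)T(z)]=\mathbb E[1_{\mathcal G}F(\xi)T(\xi)].$$

Let $\mu$ be the law of $\xi$ weighted by $1_{\mathcal G}F(\xi)\ge0$. Hölder's inequality, (8) and (13) bound the contribution of $\mathcal G^c$ by $a!\,e^{O(\ell)-c\ell^2}$. This proves the second bound in (9).

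For (10), note that $\Gamma_{(j,j)}=(1-\nu)E_j^2$ and $\|\Gamma_{(j,j)}\|_F^2\le S$. Thus $\langle A,\Gamma_{(j,j)}\rangle\le\ell$ for all $A$. Given $J=(j,j)$, it follows from (G2) that $1_{\mathcal G}F(\xi)\ge e^{-3\ell}/3$ outside an event of probability $e^{-c\ell^2}$. By (G1) and Cauchy–Schwarz, that event carries at most half of $\mathbb E\,T'(\xi)^2$ for any $T'$ of order $a$. Now (G3) gives (10), since $w_j^2e^{-3\ell}2^{-a}/6\ge e^{-7\ell}$.

**Building the chain.** By (9), $\|M_a\|_F\le e^{O(\ell)}$. Put $\theta=\tau^2e^{-8\ell}$. Given $V_{a-1}$, estimate $U_a^\top M_aU_a$ by averaging $\operatorname{Re}[WT'(z)T''(z)]/a!$ for each pair of columns $T',T''$ of $U_a$. By (9) and Chebyshev's inequality, $e^{O(\ell)}$ samples give operator-norm error at most $\theta$ with probability at least $1-e^{-2\ell}$.

Let $O_a$ consist of the eigenvectors of the estimate whose eigenvalues are at least $2\theta$. There are at most $\|M_a\|_F^2/\theta^2=e^{O(\ell)}$ of them, uniformly in $a$. Moreover, $\|Z_aM_aZ_a\|\le3\theta$. By (10),

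$$\|Z_aE_j^{\otimes a}\operatorname{Sym}\|^2\le3\theta e^{7\ell}\le\tau^2.\qquad∎$$

### 5.3 Proof of Lemma 3

Fix a member $P_0$ of the cover and a target $\star$ within $r$ of it. We produce $e^{O(\ell)}$ candidates, one of which is within $r/30$ of $P_\star$ with probability at least $1/2$. Repeating this $20\ell$ times for every member and pruning then proves the lemma. The constants in this proof do not depend on $K$.

**Step 1: Scales.** Put $s=(11r)^p$, and call $j$ *near* if $\|E_j\|_p^p\le s$. In the exact regime, set $S=s$ and $\gamma=1/2$. In the noisy regime, set $S=\max(s,\ell^4)$ and $\gamma=p/2-1$.

There are at most $3\ell$ scales $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta\ge D^{-2}$. For each one, let

$$R=\frac{s}{\ell\eta},\qquad t=\Big\lceil\frac{100\ell}{\gamma\log R}\Big\rceil,\qquad m=2t,\qquad\tau=R^{-6t}.$$

We have $K^2\le R\le e^{O(\ell)}$. For large $K$ it follows that $m\le\ell$, that $R^{\gamma t}\ge e^{100\ell}$, and that $R^t\le e^{O(\ell)}$. In the noisy regime $R\ge\ell^\gamma$, so $S/m\le R^{O(1)}$ in both regimes. Lemma 2 therefore supplies a chain for every scale.

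**Step 2: Features.** For $z\in\mathbb C^D$, let $f(z)$ be the concatenation of the blocks

$$U_a^\top z^{\otimes a}/\sqrt{2^aa!}$$

over all scales and all $1\le a\le m$. Call a pair $z=x+ix'$ *good* if both samples come from $\star$. A good pair is circular with parameter $\Sigma_\star\preceq I$. By (G3), each block then has second moment at most one in every real unit direction.

In the exact regime we add one more block for each scale. With $\omega$ as in Section 5.2 and $\zeta$ circular with parameter $I$, define the quadratic form

$$\mathcal N(T)=\mathbb E\Big[\omega(x)\omega(x')\,\big|T\big(P_0\zeta+Q_0(x+ix')\big)\big|^2\Big]$$

on tensors of order $m$. Under the weighted law with labels $(j,j')$, the real and imaginary parts of the argument have covariances $P_0+H_j$ and $P_0+H_{j'}$. Here $H_j=Q_0\Sigma_j^\omega Q_0$, and $\|H_j\|_F^2\le h_j$. By Lemma 6 and (11), the quantity inside the expectation has $L^2$ norm at most $(Cs)^m\|T\|^2$.

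Using $e^{O(\ell)}$ samples and adding a multiple of the identity, we can thus compute a positive definite form $\widehat{\mathcal N}$ on the range of $V_m$ such that, with probability at least $1-e^{-\ell}$,

$$\mathcal N(T)\le\widehat{\mathcal N}(T)\le\mathcal N(T)+\ell^mR^{-3t}\|T\|^2. \tag{14}$$

Identify this form with its matrix in the basis $V_m$. The added block is $\widehat{\mathcal N}^{-1/2}V_m^\top z^{\otimes m}$.

We have $P_\star\preceq2(P_0P_\star P_0+Q_0P_\star Q_0)\preceq4(P_0+H_\star)$. Since $h_\star\le s/121$, (G3) and (11) show that a good pair satisfies

$$\mathbb E|T(z)|^2\le4^m\pi_\star^{-2}\mathcal N(T)\le e^{4\ell}\mathcal N(T).$$

In either regime there are at most $e^\ell$ blocks. A good pair therefore has $\mathbb E|v^\top f(z)|^2\le e^{5\ell}$ for every real unit vector $v$.

**Step 3: Filtering.** Draw two independent sets of $n=e^{O(\ell)}$ samples, and form all $n^2$ pairs $z=x+ix'$. Write $\operatorname{Avg}$ for the average over pairs. The average of any function of a pair has variance at most $2/n$ times the second moment of that function. By (G1) and Chebyshev's inequality, for large enough $n$, with probability at least $0.99$,

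$$\operatorname{Avg}[1_{\rm good}]\ge e^{-2\ell}/2,\qquad\operatorname{Avg}[1_{\rm good}|v^\top f|^2]\le2e^{5\ell}\quad\text{for all real unit }v.$$

Give every pair weight $W=1$. While some real unit $v$ has $\operatorname{Avg}[W|v^\top f|^2]>e^{8\ell}$, multiply each weight by $1-|v^\top f|^2/\max|v^\top f|^2$. The maximum is over pairs of positive weight, and $v$ is found by an eigendecomposition. Each step sets a weight to zero, so there are at most $n^2$ steps. At the end,

$$\operatorname{Avg}[W|v^\top f|^2]\le e^{8\ell}\|v\|^2\quad\text{for all real }v. \tag{15}$$

In each step, the good pairs account for at most a $2e^{-3\ell}$ fraction of the weight removed. Their contribution to $\operatorname{Avg}[W]$ therefore drops by at most $2e^{-3\ell}$ in total.

Finally, set $W=0$ unless the selector for the given cover maps $x$ to a member within $6r$ of $P_0$. This preserves (15). When the selector succeeds, this rule keeps the samples from $\star$ and keeps only samples from near components.

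**Step 4: Test polynomials.** These are used only in the analysis. Fix a near $j$ and a scale $\eta$. Let $\Pi$ be the spectral projector of $E_j^2$ for the interval $(\eta/2,\eta]$. It commutes with $P_0$ by (3), and its rank is at most $s(2/\eta)^{p/2}\le3\ell R^2$.

In the noisy regime, the *test matrix* is $A=\varphi(E_j)\Pi$. In the exact regime there are two test matrices: the block diagonal and the block off-diagonal parts of $E_j\Pi$, with respect to $P_0$ and $Q_0$. In all cases $A=\Pi A\Pi$, $\|A\|_F^2\le s$ and $\|A\|\le1$.

Put $T=s^{-t}\operatorname{Sym}(A^{\otimes t})$, so that $T(z)=(z^\top Az/s)^t$. We claim that

$$\operatorname{Avg}\big[W\,1\{\|\Pi z\|^2\le C\ell R^2\}\,|T(z)|^2\big]\le e^{8\ell}(CR^{-\gamma})^t. \tag{16}$$

By (G2) and (G3),

$$2^mm!\|T\|^2\le\Big(C\,\frac{\sqrt\ell\|A\|_F+\ell\|A\|}{s}\Big)^{2t}\le1. \tag{17}$$

In particular, $\ell^m\|T\|^2\le(2\ell/m)^m\le R^{m}$. Use (5) to write $T=\widetilde T+\sum_aT_a$, with $\widetilde T=V_mV_m^\top T$ and $T_a=(Z_a\otimes I)T$. We have $T=E_j^{\otimes m}T'$ for a symmetric $T'$ with $\|T'\|\le(2/\eta)^t\|T\|$. Hence (6) gives

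$$\|T_a\|\le\tau R^{3t}\ell^{-t}=R^{-3t}\ell^{-t}. \tag{18}$$

*The error terms.* View $T_a$ as a $D^a\times D^{m-a}$ matrix $Y_a$. Its columns lie in the range of $U_a$, and its rows lie in the range of $\Pi^{\otimes(m-a)}$. Therefore $|T_a(z)|\le\|Y_a^\top z^{\otimes a}\|\,\|\Pi z\|^{m-a}$. Applying (15) to each column bounds the left side of (16), with $T_a$ in place of $T$, by

$$e^{8\ell}\,2^aa!\,(C\ell R^2)^{m-a}\|T_a\|^2\le e^{8\ell}R^{-t}.$$

*The main term.* In the noisy regime, $\|A\|_F^2\le\eta^\gamma s$ and $\|A\|\le\sqrt\eta$. For the diagonal test in the exact regime, (3) gives $\|A\|_F^2\le\eta s$ and $\|A\|\le\eta$. In both cases the middle expression in (17) is at most $(CR^{-\gamma})^t$. Since $\|\widetilde T\|\le\|T\|$, (15) gives

$$\operatorname{Avg}[W|\widetilde T(z)|^2]\le e^{8\ell}(CR^{-\gamma})^t. \tag{19}$$

For the off-diagonal test we use the added block. In the definition of $\mathcal N(T)$, condition on $y=Q_0(x+ix')$. The quadratic form in $A$ is then $2y^\top AP_0\zeta$, a circular scalar Gaussian with second absolute moment at most $8\eta\|y\|^2$. The weight is $e^{-\ell\|y\|^2/(2s)}$, and its product with $\|y\|^{2t}$ is at most $s^t$. Thus

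$$\mathcal N(T)\le t!\,(8\eta/s)^t\le(8/R)^t.$$

By (18), $\mathcal N(T-\widetilde T)\le(Cs)^m\,mR^{-6t}\ell^{-m}\le R^{-t}$. Now (14) gives $\widehat{\mathcal N}(\widetilde T)\le(C/R)^t$, and (15) again yields (19).

Combining the $m+1$ terms by Cauchy–Schwarz proves (16).

**Step 5: Surviving pairs have close labels.** By (16) and Markov's inequality, the pairs with $\|\Pi z\|^2\le C\ell R^2$ and $|z^\top Az|>sR^{-\gamma/8}$ contribute at most $e^{8\ell}R^{-\gamma t/2}\le e^{-42\ell}$ to $\operatorname{Avg}[W]$.

Consider a pair with $x$ from component $j$ and $x'$ from $\star$. Call it *regular* if the following hold:

- The selector succeeds on $x$, and $\|z\|^2\le CD\ell$.
- Every test satisfies $\|\Pi z\|^2\le C\ell R^2$ and $|z^\top Az|\le sR^{-\gamma/8}$.
- If $j$ is near, then $\operatorname{Re}z^\top(\varphi(E_j)-\varphi(E_\star))z$ is within $C\sqrt{\ell s}$ of its mean.

There are at most $e^{2\ell}$ tests. By the preceding bound, (G2), Lemma 1 and Markov's inequality, with probability at least $0.99$ the selector fails on at most an $e^{-20\ell}$ fraction of the samples, and the irregular pairs contribute at most $e^{-20\ell}$ to $\operatorname{Avg}[W]$.

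In a regular pair of positive weight, $j$ is near. The test matrices of $j$ sum to $\varphi(E_j)$, up to a remainder of operator norm at most $1/D$. Summing the geometric series over the scales gives $|z^\top\varphi(E_j)z|\le CsK^{-\gamma/4}$. The same bound holds for $E_\star$.

The mean in the last regularity condition is $(1-\nu)\langle\varphi(E_j)-\varphi(E_\star),E_j-E_\star\rangle$. By (2),

$$\|P_j-P_\star\|_p^p\le CsK^{-\gamma/4}. \tag{20}$$

Group the pairs with $x'$ from $\star$ into rows, one for each $x'$. These rows contribute at least $e^{-2\ell}/4$ to $\operatorname{Avg}[W]$. Rows of total weight less than $e^{-3\ell}n$ contribute at most $e^{-3\ell}$. Rows in which more than an $e^{-\ell}$ fraction of the weight is irregular contribute at most $e^{-19\ell}$. Some row is therefore of neither kind.

Let $\bar X$ and $\bar P$ be the weighted averages over this row of $X(x)$ and of the projector $P_{j(x)}$ of the component of $x$. By (20) and convexity,

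$$\|\bar P-P_\star\|_p\le CrK^{-\gamma/12}+1. \tag{21}$$

**Step 6: Weighted PCA.** The weights depend on the samples, so we need a bound that is uniform over weights. Let $\mathcal B$ be the set of symmetric $B$ with $\|B\|\le1$ and $\|B\|_F\le\sqrt\ell$. Put

$$\psi_B(x)=\big(\langle B,X(x)-P_{j(x)}\rangle-C\ell\big)_+.$$

By (G2), $\mathbb E\psi_B\le e^{-5\ell}$ for $B\in\mathcal B$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give

$$\mathbb E\sup_{B\in\mathcal B}\frac1n\sum_x\psi_B(x)\le e^{-5\ell}+CD\sqrt{\ell/n}.$$

For large enough $n$, the supremum is thus at most $e^{-3\ell}$ with probability at least $0.99$. Our row has total weight at least $e^{-3\ell}n$, so $\langle B,\bar X-\bar P\rangle\le C\ell+1$ on $\mathcal B$. By scaling,

$$\langle B,\bar X-\bar P\rangle\le C(\ell+\sqrt\ell\|B\|_F)\quad\text{for all symmetric }B\text{ with }\|B\|\le1.$$

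Let $Y$ be the Frobenius projection of $\bar X$ onto the convex set $\{0\preceq Y\preceq I\}$. Then $\|Y-\bar P\|\le1$ and $\|Y-\bar P\|_F^2\le\langle Y-\bar P,\bar X-\bar P\rangle$. It follows that $\|Y-\bar P\|_p\le\|Y-\bar P\|_F\le C\sqrt\ell$.

In the noisy regime, let $\widehat P$ project onto the eigenvectors of $Y$ with eigenvalues at least $1/2$. In the exact regime, let it project onto the top $d$ eigenvectors. The distance between two symmetric matrices is at least the distance between their ordered spectra (Bhatia, 1997), so $\widehat P$ is a nearest center to $Y$. With (21), for large $K$,

$$\|\widehat P-P_\star\|_p\le2\|Y-P_\star\|_p\le r/30.$$

The algorithm computes $\widehat P$ for every $x'$ whose row has positive weight. The failure probabilities above sum to less than $1/2$. ∎

### 5.4 Proof of Lemma 4

Apply Lemma 2 with $S=2K'\ell$, $m=\ell$ and $\tau=\epsilon^m/(2m)$. Put $v=E_jy$. By (4), (5) and (6),

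$$\|(I-V_mV_m^\top)v^{\otimes m}\|\le\epsilon^m/2.$$

If a unit vector $u$ has $\langle u,v\rangle\ge\epsilon$, then $\|V_m^\top u^{\otimes m}\|\ge\epsilon^m/2$. The matrix $V_m$ has $e^{O(m)}$ columns. One of them, $T_0$, therefore satisfies $|T_0(u)|\ge\beta^m$ for a constant $\beta>0$.

**Finding a correlated vector.** Choose a column at random, and suppose that it is $T_0$. For $0\le a<m$, obtain $T_{a+1}$ by contracting the first index of $T_a$ with a fresh standard Gaussian vector. Let $\Psi_a$ be $T_a/\|T_a\|$, viewed as a $D\times D^{m-a-1}$ matrix. Choose $a$ uniformly, and output a uniformly random member $b$ of an orthonormal eigenbasis of $\Psi_a\Psi_a^\top$. This $D\times D$ matrix is computable from the chain at cost $e^{O(\ell)}$, by contracting one index at a time.

Put $\alpha=\beta^2/25$. We claim that $\langle b,u\rangle^2\ge\alpha$ with probability at least $e^{-O(\ell)}$. Since $\Psi_a\Psi_a^\top$ has trace one, it suffices to show that, with such a probability, $\|\Psi_a^\top u\|^2>\alpha$ for some $a$.

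Let $\phi_a=T_a(u)^2/\|T_a\|^2\le1$, so that $\phi_0\ge\beta^{2m}$. Put $q=\Psi_au^{\otimes(m-a-1)}$, and let $g$ be the next Gaussian vector. Then

$$\phi_a=\langle u,q\rangle^2,\qquad\phi_{a+1}=\langle g,q\rangle^2/\|\Psi_a^\top g\|^2.$$

Suppose that $\|\Psi_a^\top u\|^2\le\alpha$. Write $g=g_\perp+\xi u$ with $g_\perp\perp u$. With probability at least a constant depending only on $\alpha$,

$$\|\Psi_a^\top g_\perp\|\le2,\qquad\alpha^{-1/2}\le|\xi|\le2\alpha^{-1/2},\qquad\xi\langle u,q\rangle\langle g_\perp,q\rangle\ge0.$$

On this event, $\phi_{a+1}\ge\phi_a/(16\alpha)>\phi_a/\beta^2$. With probability at least $c^m$, the event occurs at every step before the first $a$ with $\|\Psi_a^\top u\|^2>\alpha$. Such an $a$ must then exist, since otherwise $\phi_m>1$. This proves the claim.

**Improving the correlation.** Start with $H=\{0\}$, and repeatedly add a new output $b$ to the span $H$. If $\operatorname{dist}(v,H)>\epsilon$, apply the claim to the normalized component $u$ of $v$ orthogonal to $H$. With probability at least $e^{-O(\ell)}$, the new vector multiplies $\operatorname{dist}(v,H)^2$ by at most $1-\alpha$.

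After a constant number of steps, $\operatorname{dist}(v,H)\le\epsilon$ with probability at least $e^{-O(\ell)}$. Since $\|v\|\le1$ and $H$ has bounded dimension, a uniform point of the unit ball of $H$ is within $2\epsilon$ of $v$ with constant probability. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

### 5.5 Proof of Lemma 5

For the first part, note that

$$\mathbb E\cos\big(\sqrt{8\ell}\,u^\top x/\rho\big)=\sum_jw_j\exp\big(-4\ell\|P_ju\|^2/\rho^2\big).$$

This is at least $e^{-2\ell}$ in the accepting case and at most $e^{-4\ell}$ in the rejecting case. Compare the empirical mean with $e^{-3\ell}$ and apply Hoeffding's inequality.

For the second part, keep a sample $x$ with probability $\exp(-(u^\top x)^2/(2\rho^2))$, and map it to

$$\tilde x=(x,\,u^\top x/\rho)\in\mathbb R^{D+1}.$$

On each lifted subspace, the resulting density is proportional to $e^{-\|\tilde x\|^2/2}$. The kept samples thus follow a noiseless mixture of the same form, with the same dimensions and with new weights. Let $\widetilde P_j$ denote its projectors, and use the center $P_0\oplus0$.

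For the component $j$ in the hypothesis, put $v=P_ju/\rho$, so that $\|v\|\le1$. Its samples are kept with probability $(1+\|v\|^2)^{-1/2}$, so its new weight is at least $w/\sqrt2\ge e^{-\ell}$. The lift fixes $L_j\cap v^\perp$, so $h_j$ increases by at most one. For the last coordinate vector $e_{D+1}$,

$$(\widetilde P_j-P_0\oplus0)\,e_{D+1}=\frac{(v,\|v\|^2)}{1+\|v\|^2}.$$

Apply Lemma 4 to the lifted mixture with $\epsilon=1/12$ and with $K'+1$ in place of $K'$. Multiply the first $D$ coordinates of its output by a uniform number in $[1,2]$, and call the result $v'$. With probability at least $e^{-O(\ell)}$, we have $\|v'-v\|\le1/4$. In that case $u'=u-\rho v'$ satisfies

$$\|u'-u\|\le2\rho,\qquad\|P_ju'\|=\rho\|P_j(v-v')\|\le\rho/4.$$

Repeat $e^{O(\ell)}$ times, and discard the candidates with $\|u'-u\|>2\rho$. Return any remaining candidate that passes the test of the first part, run on the original mixture with radius $\rho/2$. ∎

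## 6 Conclusion

For isotropic Gaussian components, neither the dimensions nor the positions of the subspaces prevent recovery in polynomial time. Noiseless data need no separation, and data with constant noise need little more than is statistically necessary. The exponents in our bounds are large, so these are results about complexity rather than practical methods.

Several cases remain open. Theorem 1 does not reach $p=2$, and its separation does not improve as $\sigma$ decreases. Theorem 2 relies on exact real arithmetic. A single guarantee that interpolates between the two would be of interest. Our compression also uses isotropy through (3), and it does not cover general covariances within the subspaces.
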